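# The Price of Layering under Process Noise: Sharp Bounds for Linear Systems with Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case loss of a layered policy for linear systems with additive noise and convex costs of condition number $\kappa$. In such a policy, a planner commits to a reference once, and a linear quadratic tracker executes it. We measure the loss by the factor by which the noise must shrink for the layered policy to match the best nonlinear feedback policy. With the diagonal tracking weights of existing dual-network architectures, this price is $\Theta(\sqrt\kappa)$. If the noise is Gaussian and the planner also sends the weights, the price is $\Theta(\kappa^{1/4})$. It falls to $\Theta(\log\kappa)$ for quadratic costs with soft linear constraints, and to $(2/\pi+o(1))\log\kappa$ for costs that are symmetric about a feasible trajectory. For Gaussian noise and stage costs that are squares of arbitrary norms on $\mathbb R^d$, the worst cost ratio at equal noise is $\Theta(\log^2 d)$. No bound depends on the horizon or the system matrices. Finally, for Gaussian noise, a twice differentiable cost, a fixed initial condition and an exact tracker, we show that the best reference and weights can be learned from a number of rollouts that is independent of dimension.

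## 1 Introduction

Control stacks separate planning from tracking because disturbances must be rejected faster than plans can be recomputed. Yang and Matni (2024) derive such a stack from a deterministic optimal control problem and coordinate its layers with a learned dual variable that shifts the reference. For convex deterministic problems, the right shift makes the layered policy optimal.

Noise changes this picture. Once the cost is not quadratic, for instance because it penalizes constraint violations, the best response to a disturbance is nonlinear. A tracker with a quadratic objective cannot produce that response. In this work, we ask how much is lost and what the planner should send to limit the loss.

We show that the tracking weight is itself a dual variable: it coordinates the layers on the covariance of the trajectory, as the reference shift does on the mean. We then find the worst-case loss with and without this second dual variable.

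### 1.1 Related Work

**Layered control architectures.** Matni, Ames and Doyle (2024) name the systematic treatment of uncertainty in layered architectures as an open problem. The closest result is due to Srikanthan, Kumar and Matni (2023), who show that layering remains optimal under additive noise when the cost is quadratic. Stamouli, Tsiamis and Pappas (2026) and Li et al. (2026) certify the discrepancy between layers, whereas we compare with the optimal policy. Exact nonlinear controllers are available for special families of convex costs (arXiv:2612.12083).

**Affine policies.** Our layered policies are affine in the noise. Such policies can be designed by convex optimization (Skaf and Boyd, 2010), and their loss on a given instance can be bounded numerically (Kuhn, Wiesemann and Georghiou, 2011). Against adversarial disturbances, they are optimal for certain scalar systems (Bertsimas, Iancu and Parrilo, 2010), but can lose a factor polynomial in the dimension (Bertsimas and Goyal, 2012). We are not aware of earlier sharp worst-case bounds for Gaussian noise.

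**Gaussian projections.** Pisier's K-convexity inequality bounds the projection onto linear functions of a Gaussian vector by $O(\log d)$ in every $d$-dimensional norm (Pisier, 1989, Ch. 2). Our upper bounds for symmetric costs and norms follow his method, with an interpolation formula that gives the sharp leading constant for symmetric costs. Bourgain (1984) showed that Pisier's order is attained. That result concerns one projection, while our lower bounds must exclude every affine policy. We also borrow the tensor embedding of Krivine (1979) and the argument behind the level-one inequality (O'Donnell, 2014). Averaged Hessians, and running averages for learning them, are familiar from variational inference (Opper and Archambeau, 2009; Khan and Rue, 2023).

### 1.2 Statement of Contributions

First, we prove matching upper and lower bounds on the price of layering for linear systems, measured in noise amplitude:

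| Noise | Cost | Diagonal weights | Planned weights |
|---|---|---|---|
| Gaussian | general | $\Theta(\sqrt\kappa)$ | $\Theta(\kappa^{1/4})$ |
| Gaussian | ridge (soft linear constraints) | $\Theta(\sqrt\kappa)$ | $\Theta(\log\kappa)$ |
| Gaussian | symmetric | $\Theta(\sqrt\kappa)$ | $(2/\pi+o(1))\log\kappa$ |
| any independent | general or symmetric | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ |

Second, for Gaussian noise and squared-norm stage costs, we show that a reference and a time-varying LQR tracker come within a factor $O(\log^2 d)$ of the optimal cost, and that this order is tight. Third, we give a globally convergent update for both dual variables, assuming Gaussian noise, a fixed initial condition and an exact tracker.

## 2 Problem Formulation

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+\sigma w_t,\qquad x_0=\xi,\qquad t=0,\dots,T-1.$$
The $w_t$ are independent, centered and square integrable, and $\sigma>0$ is the noise level. The matrices and the initial condition are arbitrary. Gaussian noise may have any covariances, including singular ones.

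A *policy* chooses each $u_t$ as a square-integrable function of $x_{0:t}$, or equivalently of $w_{0:t-1}$. The stacked trajectory $z=(x_{0:T},u_{0:T-1})$ has the form
$$z=z^{\rm free}+\sigma Fw+Eu\tag{1}$$
for a fixed vector $z^{\rm free}$ and fixed matrices $E,F$. Let $\mathcal Z_\sigma$ be the set of random trajectories produced by policies. Let $\mathcal A_\sigma\subset\mathcal Z_\sigma$ consist of those that are affine in $w$. For a convex cost $\mathcal C$, set
$$J(z)=\mathbb E\,\mathcal C(z),\qquad J^*(\sigma)=\inf_{\mathcal Z_\sigma}J.$$
We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Logarithms are natural.

We study three classes of costs, each with $L/\mu\le\kappa$ and $\kappa\ge2$.

- **General.** $\mathcal C$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
- **Ridge.** $\mathcal C(z)=\frac12z^\top Qz+q^\top z+\sum_i\varphi_i(a_i^\top z)$. Each $\varphi_i:\mathbb R\to\mathbb R$ is convex with a 1-Lipschitz derivative, $Q\succeq\mu I$, and $Q+\sum_ia_ia_i^\top\preceq LI$.
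- **Symmetric.** $\mathcal C$ is general, and $\mathcal C(\bar z+h)=\mathcal C(\bar z-h)$ for all $h$, where $\bar z$ is some noise-free trajectory from $\xi$.

The ridge class includes strongly convex LQR with squared penalties on any number of one-sided linear state and input constraints.

## 3 Layered Approach to Stochastic Optimal Control

Before any noise is observed, the planner sends a reference $\tilde r$ and a weight $W\succ0$. The tracker then executes the policy that solves
$$\min_{z\in\mathcal Z_\sigma}\ \tfrac12\,\mathbb E\,(z-\tilde r)^\top W(z-\tilde r).\tag{2}$$
If $W$ is block diagonal over time, this is ordinary LQR state feedback with a feedforward term.

Let $J^{\rm lay}(\sigma)$ be the infimum of $J$ over these *layered policies*, and let $J^{\rm diag}(\sigma)$ be the infimum over those with diagonal $W$. For a diagonal input cost, the latter family contains the architecture of Yang and Matni (2024) with an optimal tracker, whatever its penalty $\rho$ and dual network.

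**Definition.** The *price of layering* on a class of problems is the infimum of all $K\ge1$ such that
$$J^{\rm lay}(1/K)\le J^*(1)$$
for every problem in the class, over all dimensions, horizons, system matrices and initial conditions. The *price with diagonal weights* is defined in the same way from $J^{\rm diag}$.

The next lemma identifies what the planner should send.

**Lemma 1.** *The solution of (2) lies in $\mathcal A_\sigma$. Suppose further that the noise is Gaussian and that $\mathcal C$ is convex with at most quadratic growth. Then $J^{\rm lay}(\sigma)=\inf_{\mathcal A_\sigma}J$, and block diagonal weights suffice if $\mathcal C$ is a sum of stage costs. If $\mathcal C$ is a $C^2$ cost in the general class, the best affine trajectory $z$ solves (2) with*
$$W=\mathbb E\nabla^2\mathcal C(z),\qquad \tilde r=r+\nu,\qquad r=\mathbb Ez,\qquad \nu=-W^{-1}\mathbb E\nabla\mathcal C(z).\tag{3}$$

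*Proof.* See Appendix A.

To interpret (3), regard the expected cost of a Gaussian plan $\mathcal N(r,\Sigma)$ as a function of $(r,\Sigma)$. Its partial derivatives are $\mathbb E\nabla\mathcal C$ and $\frac12\mathbb E\nabla^2\mathcal C$. Thus $\nu$ is the scaled multiplier of the consensus constraint $r=\mathbb Ez$, as in the deterministic theory. The weight $W$ plays the same role for $\Sigma=\operatorname{Cov}z$.

## 4 Learning the Dual Variables

Formula (3) suggests averaging gradients and Hessians of the cost along executed trajectories.

**Algorithm 1.** Set $W_0=LI$ and $\tilde r_0=\arg\min\mathcal C$. For $k=0,1,\dots$:

1. Solve (2) with $(\tilde r_k,W_k)$. Denote its trajectory by $z^k$ and its noise-free rollout by $r_k=\mathbb Ez^k$.
2. Observe one independent noisy rollout $\hat z$. Set $G=\nabla\mathcal C(\hat z)$ and $H=\nabla^2\mathcal C(\hat z)$.
3. Update
$$W_{k+1}=(1-\eta)W_k+\eta H,\qquad \tilde r_{k+1}=r_k+W_{k+1}^{-1}\big[(1-\eta)W_k(\tilde r_k-r_k)-\eta G\big].$$

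**Theorem 1.** *Fix $\xi$ and $\sigma$, and let the noise be Gaussian. Let $\mathcal C\ge0$ be a $C^2$ cost in the general class. For $\varepsilon\in(0,1]$, take $\eta=\varepsilon/(12\kappa^4)$. Then*
$$\mathbb E\,J(z^k)\le(1+\varepsilon)J^{\rm lay}(\sigma)\qquad\text{whenever}\qquad k\ge12\kappa^5\varepsilon^{-1}\log(2\kappa/\varepsilon).$$

*Proof.* See Appendix A.

## 5 Analysis of the Price of Layering

The upper bounds in this section are proved in Appendix B and the lower bounds in Appendix C.

### 5.1 With Diagonal Weights

**Theorem 2.** *For each of the three cost classes, the price with diagonal weights lies between $\sqrt{\kappa/8}$ and $\sqrt\kappa$. This holds both for Gaussian noise and for arbitrary independent noise.*

The same lower bound applies if $W$ is the Hessian at the noise-free optimum, as in iterative LQG (Todorov and Li, 2005). The averaging in (3) is therefore essential to what follows.

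### 5.2 With Planned Weights

Our main result is the following.

**Theorem 3.** *Under Gaussian noise, the price of layering $K$ satisfies these bounds.*

*(a) For general costs, $\frac27\kappa^{1/4}\le K\le2\kappa^{1/4}$.*

*(b) For ridge costs, $\frac1{40}\log\kappa-O(1)\le K\le16\log\kappa$.*

*(c) For symmetric costs, $\frac2\pi\log\kappa-O(\log\log\kappa)\le K\le\frac2\pi\log\kappa+3$.*

*The $O(\cdot)$ terms refer to $\kappa\to\infty$ and have absolute constants.*

Part (b) also bears on hard constraints. Suppose that some policy meets a set of linear constraints almost surely, with strongly convex LQR cost $J_0$. Add $\Lambda/2$ times the sum of squared violations to the cost. After a noise reduction of only $O(\log\Lambda)$, a layered policy has LQR cost at most $J_0$ and expected total squared violation at most $2J_0/\Lambda$, up to arbitrarily small slack.

We state Theorem 3 in noise amplitude because, at equal noise, the cost ratio can be of order $\kappa$ even for symmetric costs (Appendix C.3). For squared norms, the cost ratio itself is small, and no conditioning assumption is needed.

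**Theorem 4.** *Let the noise be Gaussian and let $d=d_x+d_u$. Write $z_t=(x_t,u_t)$ and $z_T=x_T$. Suppose that $\mathcal C(z)=\sum_tN_t(z_t-z_t^{\rm des})^2$ for arbitrary norms $N_t$ and targets $z_t^{\rm des}$. Then*
$$J^{\rm lay}(1)\le\Big(\tfrac2\pi\log d+4\Big)^2J^*(1),$$
*and block diagonal weights suffice. Conversely, there is an absolute constant $c>0$ such that, for all large $d$, some problem of this form has $J^{\rm lay}(1)\ge c\,(\log d)^2J^*(1)>0$.*

### 5.3 With Non-Gaussian Noise

The gain from planned weights requires an assumption on the noise.

**Theorem 5.** *For arbitrary independent noise, the price of layering for general or symmetric costs lies between $\sqrt{(\kappa-1)/8}$ and $\sqrt\kappa$. The lower bound holds with symmetric, finitely supported noise.*

All of our lower bounds use one disturbance followed by one decisive input. They therefore persist if the planner replans at every second step.

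## 6 Conclusion

For linear systems under Gaussian noise, coordinating the layers on the covariance as well as the mean lowers the price of layering from $\sqrt\kappa$ to $\kappa^{1/4}$. For ridge and symmetric costs, it lowers the price to $\log\kappa$. None of these orders can be improved. This suggests that a dual network should predict tracking weights together with the reference shift. We have not analyzed function approximation across initial conditions, inexact trackers or nonlinear dynamics.

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $\Pi$ be the coordinatewise $L^2$ projection onto affine functions of $w$. By independence, $\Pi u_t$ involves only $w_{0:t-1}$. By (1), $\Pi$ therefore maps $\mathcal Z_\sigma$ onto $\mathcal A_\sigma$. It strictly lowers the objective in (2) unless $z=\Pi z$. This proves the first claim, and hence $J^{\rm lay}\ge\inf_{\mathcal A_\sigma}J$.

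Now let the noise be Gaussian. Suppose first that $\mathcal C$ is $C^2$ and strongly convex, with derivatives of polynomial growth. If $z$ and $h$ are affine in $w$, Gaussian integration by parts gives
$$\mathbb E\langle\nabla\mathcal C(z),h\rangle=\mathbb E\big\langle \mathbb E\nabla\mathcal C(z)+\mathbb E[\nabla^2\mathcal C(z)]\,(z-\mathbb Ez),\ h\big\rangle.\tag{4}$$
Let $z$ minimize $J$ on the finite-dimensional affine space $\mathcal A_\sigma$. With the choice (3), the right side of (4) equals $\mathbb E\langle W(z-\tilde r),h\rangle$. So $z$ satisfies the optimality condition of (2) on $\mathcal A_\sigma$, and by the first claim it solves (2).

For any other convex $\mathcal C$ of quadratic growth, apply this argument to
$$\mathcal C_\delta(z)=\mathbb E_\zeta\,\mathcal C(z+\delta\zeta)+\delta|z|^2,$$
where $\zeta$ is standard Gaussian. Since $\mathcal C\le\mathcal C_\delta$, we obtain $J^{\rm lay}\le\mathbb E\,\mathcal C_\delta(z)$ for every $z\in\mathcal A_\sigma$. Let $\delta\to0$. If $\mathcal C$ is a sum of stage costs, then so is $\mathcal C_\delta$, and its averaged Hessian is block diagonal. ∎

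We will repeatedly use the following consequence of strong convexity and smoothness. For a trajectory $z$ with mean $r$ and $V=\|z-r\|^2$,
$$\mathcal C(r)+\tfrac\mu2V\le J(z)\le\mathcal C(r)+\tfrac L2V.\tag{5}$$

**Proof of Theorem 1.** Let $\mathcal V$ be the direction space of $\mathcal A_\sigma$ and $P$ the orthogonal projection onto it in $L^2$. Put $M_k=PW_k|_{\mathcal V}$. By induction, $\mu I\preceq M_k\preceq LI$. It follows that $M_{k+1}^{-1}-M_k^{-1}$ has operator norm at most $\eta L/\mu^2$.

Condition on the first $k$ updates. Regard $\hat g=G+H(z^k-r_k)$ as an element of $L^2$ that depends on the sample $\hat z$. The update gives
$$W_{k+1}(z^k-\tilde r_{k+1})=(1-\eta)W_k(z^k-\tilde r_k)+\eta\hat g.$$
The tracker satisfies $PW_j(z^j-\tilde r_j)=0$ for $j=k$ and $j=k+1$. Hence
$$z^{k+1}=z^k-\eta M_{k+1}^{-1}P\hat g.$$

By (4), the mean of $P\hat g$ over $\hat z$ is $\gamma=P\nabla\mathcal C(z^k)$, the gradient of $J$ on $\mathcal A_\sigma$. Since $\mathcal C\ge0$, we have $|\nabla\mathcal C|^2\le2L\mathcal C$. Together with (5), this yields
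$$\mathbb E\|\hat g\|^2\le2LJ(z^k)+L^2\|z^k-r_k\|^2\le4L\kappa J(z^k).$$
Apply smoothness, and replace $M_{k+1}^{-1}$ by $M_k^{-1}$ in the linear term:
$$\mathbb EJ(z^{k+1})\le J(z^k)-\frac\eta L\|\gamma\|^2+\frac{3\eta^2L}{2\mu^2}\,\mathbb E\|\hat g\|^2\le J(z^k)-\frac\eta L\|\gamma\|^2+6\eta^2\kappa^3J(z^k).$$

Let $\Delta_k=\mathbb EJ(z^k)-J^{\rm lay}$. Strong convexity gives $\|\gamma\|^2\ge2\mu(J(z^k)-J^{\rm lay})$, and $6\eta^2\kappa^3=\eta\varepsilon/(2\kappa)$. Therefore
$$\Delta_{k+1}\le\Big(1-\frac\eta\kappa\Big)\Delta_k+\frac\eta\kappa\cdot\frac\varepsilon2J^{\rm lay}.$$
For every $z\in\mathcal A_\sigma$, the initialization satisfies $J(z^0)\le\min\mathcal C+\frac L2\|z-\tilde r_0\|^2\le\kappa J(z)$. Thus $\Delta_k\le(\kappa e^{-\eta k/\kappa}+\varepsilon/2)J^{\rm lay}$, which proves the theorem. ∎

## B Proofs of the Upper Bounds

Fix any $z\in\mathcal Z_1$, and put $r=\mathbb Ez$ and $V=\|z-r\|^2$. Note that $r$ is a noise-free trajectory. In each case we build a competitor for $z$, and the bound follows by taking the infimum over $z$.

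### B.1 Theorems 2 and 5

Send $\tilde r=r$ and $W=I$. The tracker's trajectory $z'$ has mean $r$, since otherwise $z'-\mathbb Ez'+r$ would do better in (2). Because $r+\sigma(z-r)\in\mathcal Z_\sigma$, we have $\|z'-r\|^2\le\sigma^2V$. By (5), $J(z')\le J(z)$ when $\sigma=\kappa^{-1/2}$. ∎

### B.2 Theorem 3(a)

For Gaussian noise, write each $w_t$ as an injective linear image of a standard Gaussian vector $\zeta_t$. Let $z=\sum_{k\ge0}z^{[k]}$ be the orthogonal Hermite expansion by degree, so that $z^{[0]}=r$. For $\tau\in[-1,1]$, Mehler's formula (O'Donnell, 2014, Ch. 11) states that
$$U_\tau z(\zeta):=\mathbb E_{\zeta'}\,z\big(\tau\zeta+\sqrt{1-\tau^2}\,\zeta'\big)=\sum_k\tau^kz^{[k]}(\zeta),$$
where $\zeta'$ is an independent copy of $\zeta$. By Jensen's inequality, $U_\tau$ does not increase the expectation of any convex function.

The linear part of $u_t$ depends only on $w_{0:t-1}$. By (1),
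$$\bar z+\sigma z^{[1]}\in\mathcal A_\sigma\quad\text{for every noise-free trajectory }\bar z.\tag{6}$$
By Lemma 1, it suffices to bound the cost of such a trajectory.

Take $\tau=\kappa^{-1/4}$ and $e=\sum_{k\ge2}\tau^kz^{[k]}$. Then $e$ is centered, $\|e\|^2\le V/\kappa$, and
$$r+\tfrac\tau2z^{[1]}=\tfrac12U_\tau z+\tfrac12(r-e).$$
We have $J(U_\tau z)\le J(z)$. By (5), we also have $J(r-e)\le\mathcal C(r)+\mu V/2\le J(z)$. Convexity gives the claim with $\sigma=\tau/2$. ∎

### B.3 Theorem 3(b)

**Lemma 2.** *Let $s$ be a real square-integrable function of $\zeta$, and let $\varphi$ be convex with a 1-Lipschitz derivative. For $\lambda\ge1$ and $K=8\lambda^2$,*
$$\mathbb E\varphi\big(\mathbb Es+s^{[1]}/K\big)\le\mathbb E\varphi(s)+2K^{-2}e^{-\lambda^2/2}\operatorname{Var}s.$$

*Proof.* After a translation and the subtraction of an affine function, we may assume $\mathbb Es=0$ and $\varphi(0)=\varphi'(0)=0$. Put $v=\|s\|$ and $M=\mathbb Es_+=\mathbb E(-s)_+$. Write $s^{[1]}=b\gamma$, where $\gamma$ is standard normal and $0<b\le v$. The case $b=0$ is trivial.

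Shifting the Gaussian integral shows that $\mathbb E(|\gamma|-\lambda)_+^2\le e^{-\lambda^2/2}$. Hence
$$b=\mathbb E[s\gamma]\le\lambda\,\mathbb E|s|+\mathbb E\big[|s|(|\gamma|-\lambda)_+\big]\le2\lambda M+ve^{-\lambda^2/4}.$$
If $b\le2ve^{-\lambda^2/4}$, the claim follows from $0\le\varphi(y)\le y^2/2$.

Otherwise $b\le4\lambda M$, so $\beta=b/K\le M/(2\lambda)$. Use the representation
$$\varphi(y)=\int_0^\infty\big[\varphi''(c)(y-c)_++\varphi''(-c)(-y-c)_+\big]\,dc,\qquad0\le\varphi''\le1.$$
For $c\le M/2$ and either sign,
$$\mathbb E(\pm\beta\gamma-c)_+\le\beta\le M-c\le\mathbb E(\pm s-c)_+.$$
So this range of $c$ contributes at most $\mathbb E\varphi(s)$ to $\mathbb E\varphi(\beta\gamma)$. The range $c>M/2$ contributes at most
$$\tfrac12\mathbb E(\beta|\gamma|-M/2)_+^2\le\tfrac12\beta^2e^{-\lambda^2/2}.$$
Since $\beta\le v/K$, the lemma follows. ∎

Take $\lambda^2=2\log\kappa$, so that $K=16\log\kappa$, and replace $z$ by $r+z^{[1]}/K$. We have $\sum_i\operatorname{Var}(a_i^\top z)\le LV$. By Lemma 2, the ridge terms rise in expectation by at most $2K^{-2}\mu V$ in total. The linear term is unchanged. The quadratic term falls by at least $(1-K^{-2})\mu V/2$, which exceeds the rise because $K>11$. ∎

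### B.4 Theorems 3(c) and 4

The next lemma transfers M. Riesz's interpolation formula to $[-1,1]$ through the map $\tanh$.

**Lemma 3.** *Let $D\ge1$ and $a=\frac4\pi\log D+2$. There are points $\tau_j\in[-1,1]$ and real numbers $c_j$, indexed by $j\in\mathbb Z$, with $\sum_j|c_j|=a$ and the following property. Every square-integrable function $h$ of $\zeta$ with values in a Euclidean space satisfies*
$$h^{[1]}=\sum_jc_jU_{\tau_j}h+e,\qquad\|e\|\le\|h\|/D.$$

*Proof.* Put $s_j=(j+\frac12)\pi/a$, $\tau_j=\tanh s_j$ and $c_j=(-1)^j/(as_j^2)$. Since $\sum_j(j+\frac12)^{-2}=\pi^2$, we have $\sum_j|c_j|=a$.

For an integer $k\ge0$, integrate
$$\frac{\tanh^ks}{s^2\cos as}$$
around the rectangle $|\operatorname{Re}s|\le\ell\pi/a$, $|\operatorname{Im}s|\le\pi/4$, and let the integer $\ell$ tend to infinity. On this strip, $\tanh$ is analytic and $|\tanh s|\le1$.

The residue at $0$ is $\mathbf 1_{k=1}$, and the residue at $s_j$ is $-c_j\tau_j^k$. On the vertical sides $|\cos as|\ge1$, so their contribution vanishes in the limit. On each horizontal line, $|\cos as|\ge\sinh(\pi a/4)$ and $\int|s|^{-2}|ds|=4$. Therefore
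$$\Big|\mathbf 1_{k=1}-\sum_jc_j\tau_j^k\Big|\le\frac4{\pi\sinh(\pi a/4)}\le\frac{4}{\pi D\sinh(\pi/2)}\le\frac1D.$$
Orthogonality of the Hermite expansion completes the proof. ∎

**Symmetric costs.** Put $h=z-\bar z$ and $\hat{\mathcal C}(h)=\mathcal C(\bar z+h)-\mathcal C(\bar z)$. The function $\hat{\mathcal C}$ is even and lies between $\mu|h|^2/2$ and $L|h|^2/2$.

Apply Lemma 3 with $D=\sqrt\kappa$. Then $h^{[1]}/(a+1)$ is a convex combination of the vectors $\pm U_{\tau_j}h$ and $e$. Each $\pm U_{\tau_j}h$ has expected cost at most $\mathbb E\hat{\mathcal C}(h)$. So does $e$, because $L\|e\|^2\le\mu\|h\|^2$. By (6), the price is at most $a+1=\frac2\pi\log\kappa+3$. ∎

**Squared norms.** Put $h=z-z^{\rm des}$ and $N(h)^2=\sum_tN_t(h_t)^2$. John's theorem, applied at each stage, gives a Euclidean norm $|\cdot|_0$ with $|h|_0\le N(h)\le\sqrt d\,|h|_0$.

Apply Lemma 3 in this Euclidean norm with $D=\sqrt d$, and write $\|h\|_N=(\mathbb EN(h)^2)^{1/2}$. Then $\|e\|_N\le\|h\|_N$, and
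$$\|h^{[0]}+h^{[1]}\|_N\le\|h^{[0]}\|_N+\sum_j|c_j|\,\|U_{\tau_j}h\|_N+\|e\|_N\le(a+2)\|h\|_N.$$
The square of the left side is $J(r+z^{[1]})$, and $a+2=\frac2\pi\log d+4$. Now use (6) and Lemma 1. ∎

## C Proofs of the Lower Bounds

All instances use the *two-step system* on $\mathbb R^n\times\mathbb R^m$:
$$x_0=0,\qquad x_1=(\sigma w,u_0),\qquad x_2=x_1+(0,u_1)=:(\sigma w,y).$$
A policy with $u_0=0$ can make $y$ any square-integrable function of $w$, and it has $\frac12|z|^2=|x_2|^2$. By Lemma 1, every layered policy makes $y$ affine in $w$.

### C.1 Theorem 2

Take $n=m=1$, $w\sim\mathcal N(0,1)$ and
$$\mathcal C(z)=\tfrac12|z|^2+\tfrac{\kappa-1}4\,(x_{2,1}-x_{2,2})^2.$$
This cost belongs to all three classes. The choice $y=w$ shows that $J^*(1)\le2$.

With diagonal $W$, problem (2) separates the noisy coordinates from the controlled ones, so $y$ is deterministic. Hence $J^{\rm diag}(\sigma)\ge\sigma^2(\kappa+3)/4$, which forces $K^2\ge\kappa/8$. ∎

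For the remark after Theorem 2, replace the square $(\cdot)^2$ by $(|\cdot|-\delta)_+^2$. The Hessian at the noise-free optimum is then $I$, and the same bound follows as $\delta\to0$.

### C.2 Theorem 3(b)

Let $n=\lfloor\frac1{10}\log\kappa\rfloor$ be large, and let $w\sim\mathcal N(0,I_n)$. Let $v_1,\dots,v_m$ be a $\frac12$-net of the unit sphere with $m\le5^n$. Put $\Lambda=e^{8n}$. Writing $x_2=(\omega,y)$, define
$$\mathcal C(z)=\tfrac12|z|^2+\tfrac12\Big(\sum_iy_i\Big)^2+\tfrac\Lambda2\Big|\omega-\sum_iy_iv_i\Big|^2+\tfrac\Lambda2\sum_i(-y_i)_+^2.$$
This is a ridge cost with $\mu=1$ and $L\le1+m+\Lambda(m+2)\le\kappa$.

Repeated approximation from the net writes $w=\sum_iy_iv_i$ with $y\ge0$ and $\sum_iy_i\le2|w|$. Hence $J^*(1)\le7n$.

Suppose that an affine policy $y_i=c_i+\langle l_i,w\rangle$ has cost at most $7n$ at noise level $\sigma$. Put $\beta=\sqrt{14n/\Lambda}$. The third term of the cost shows that $\sigma I-\sum_iv_il_i^\top$ has Frobenius norm at most $\beta$. Taking the trace gives
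$$\sum_i|l_i|\ge\sigma n-\sqrt n\,\beta.$$
The event $\langle l_i,w\rangle\le-\sqrt n\,|l_i|$ has probability at least $e^{-3n}$. The fourth term therefore gives $c_i\ge\sqrt n\,|l_i|-e^{3n/2}\beta$. The second term now implies
$$\sqrt{14n}\ge\sum_ic_i\ge\sigma n^{3/2}-(n+5^ne^{3n/2})\beta=\sigma n^{3/2}-o(1).$$
Thus $\sigma\le4/n$ for large $n$. The minimum over affine policies is attained, so the price is at least $n/4$. ∎

### C.3 Theorems 3(a), 3(c), 4 and 5

The remaining instances share one structure. A nonlinear policy stays near a convex set, while every affine policy leaves it in a direction that depends on the noise.

For $b\ge0$ and $c,\delta>0$, a *$(b,c,\delta)$-witness* consists of a two-step system, finitely many vectors $f_\theta,g_\theta\in\mathbb R^{n+m}$ of length at most $1+\delta$, and an index $\theta(w)$, such that:

1. $\langle f_\theta,g_v\rangle\le b+\delta$ for all indices $\theta,v$.
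2. At $\sigma=1$, some policy with $u_0=0$ has $\|x_2-f_{\theta(w)}\|\le\delta$.
3. At every $\sigma\le1$, every affine policy has $\mathbb E\langle x_2,g_{\theta(w)}\rangle\ge\sigma c-\delta(1+\|x_2\|)$.

The witness is *two-sided* if property 1 holds with absolute values.

**Lemma 4.** *If $(b,c,\delta)$-witnesses exist for all small $\delta$, then the price for general costs, under any noise class containing their noise laws, is at least*
$$\frac{c}{b+\sqrt{2/(\kappa-1)}}.$$
*If the witnesses are two-sided, the same holds for symmetric costs.*

*Proof.* Let $\mathcal K=\{x:\langle x,g_v\rangle\le b+\delta\text{ for all }v\}$, with absolute values in the two-sided case. The cost
$$\mathcal C(z)=\tfrac12|z|^2+\tfrac{\kappa-1}2\operatorname{dist}(x_2,\mathcal K)^2$$
belongs to the required class. Properties 1 and 2 give $J^*(1)\le(1+2\delta)^2+\kappa\delta^2/2$, and this bound tends to $1$ as $\delta\to0$.

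An affine policy of cost at most $2$ has $\|x_2\|\le2$. By property 3, it satisfies
$$\mathbb E\operatorname{dist}(x_2,\mathcal K)\ge\frac{\sigma c-b-4\delta}{1+\delta}.$$
If $\sigma c-b>\sqrt{2/(\kappa-1)}$, the least affine cost thus exceeds a fixed constant greater than $1$ for all small $\delta$. Hence $J^{\rm lay}(\sigma)>J^*(1)$ on some instance. ∎

**Lemma 5.** *Let $p(\tau)=\sum_{k\ge1}p_k\tau^k$ have real coefficients, with $p_1>0$ and $S=\sum_k|p_k|<\infty$. Suppose that $p\le1$ on $[-1,1]$. For every $\delta\in(0,1]$, there is a $(1/S,\,p_1/S,\,\delta)$-witness with Gaussian noise and $n+m=O(\delta^{-13})$, where the constant is absolute. It is two-sided if $|p|\le1$ on $[-1,1]$.*

*Proof.* Put $\alpha=\sqrt{p_1/S}$. For a unit vector $\theta\in\mathbb R^n$, define two vectors in the Hilbert space $\bigoplus_{k\ge2}(\mathbb R^n)^{\otimes k}$:
$$\phi_\theta=\big(\sqrt{|p_k|/S}\;\theta^{\otimes k}\big)_{k\ge2},\qquad\psi_\theta=\big(\operatorname{sgn}(p_k)\sqrt{|p_k|/S}\;\theta^{\otimes k}\big)_{k\ge2}.$$
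Then $f_\theta=(\alpha\theta,\phi_\theta)$ and $g_\theta=(\alpha\theta,\psi_\theta)$ are unit vectors, and
$$\langle f_\theta,g_v\rangle=p(\langle\theta,v\rangle)/S,\qquad|\langle\psi_\theta,\psi_v\rangle|\le\langle\theta,v\rangle^2.$$

Restrict $\theta$ to a $\frac1n$-net of the sphere with at most $(3n)^n$ points. By Johnson and Lindenstrauss (1984), any $M$ vectors in the unit ball of a Hilbert space can be mapped to dimension $O(\varepsilon^{-2}\log M)$ with every inner product changed by at most $\varepsilon$. Apply this to the vectors $\phi_\theta,\psi_\theta$ with $\varepsilon=1/n$, and keep their names. Now $m=O(n^3\log n)$. The length bound and property 1 hold as soon as $1/n\le\delta$.

Let $\omega\sim\mathcal N(0,I_n/n)$ and take the noise $w=\alpha\omega$. Let $\theta=\theta(w)$ be a net point nearest to $\omega/|\omega|$. Since $\mathbb E(|\omega|-1)^2\le\mathbb E(|\omega|^2-1)^2=2/n$, we have $\|\omega-\theta\|=O(n^{-1/2})$. The policy $y=\phi_\theta$ therefore gives property 2 with error $O(n^{-1/2})$.

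For property 3, let $(\omega',\theta')$ be an independent copy of $(\omega,\theta)$. The functions $1$ and $\sqrt n\,\omega_i$ form an orthonormal basis of the affine functions. By Cauchy–Schwarz,
$$\|\Pi\psi_\theta\|^2=\mathbb E\big[\langle\psi_\theta,\psi_{\theta'}\rangle(1+n\langle\omega,\omega'\rangle)\big]\le\big\|\langle\theta,\theta'\rangle^2+\tfrac1n\big\|\,\sqrt{1+n}=O(n^{-1/2}).$$
The last step uses $\mathbb E\langle\theta,\theta'\rangle^4=O(n^{-2})$. This holds for uniform directions, and rounding to the net changes the inner product by at most $2/n$. For affine $y$ it follows that
$$\mathbb E\langle x_2,g_\theta\rangle=\sigma\alpha^2\,\mathbb E\langle\omega,\theta\rangle+\mathbb E\langle y,\Pi\psi_\theta\rangle\ge\sigma\alpha^2-O(n^{-1/4})(1+\|y\|).$$
Take $n$ to be a sufficiently large multiple of $\delta^{-4}$. ∎

By Lemmas 4 and 5, every such $p$ gives the Gaussian lower bound
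$$K\ge\frac{p_1}{1+S\sqrt{2/(\kappa-1)}}.\tag{7}$$

**Theorem 3(a).** Take $p(\tau)=1-(1-a\tau)^2$ with $a=\kappa^{1/4}$. Then $p\le1$, $p_1=2a$ and $S\le3\sqrt\kappa$. Since $\sqrt{2/(\kappa-1)}\le2/\sqrt\kappa$, inequality (7) gives $K\ge\frac27\kappa^{1/4}$. ∎

**Theorem 3(c).** For large $\kappa$, define $a$ by $e^{\pi a/4}=\sqrt\kappa/\log^2\kappa$, and take
$$p(\tau)=\sin\!\big(a\operatorname{artanh}((1-1/a)\tau)\big).$$
Then $|p|\le1$ on $[-1,1]$ and $p_1=a-1$.

The function $\operatorname{artanh}$ maps the unit disc into the strip $|\operatorname{Im}s|<\pi/4$, where $|\sin as|\le e^{\pi a/4}$. Cauchy's estimate gives $|p_k|\le(1-1/a)^ke^{\pi a/4}$. Hence $S\le ae^{\pi a/4}=O(\sqrt\kappa/\log\kappa)$. By (7),
$$K\ge a-O(1)=\tfrac2\pi\log\kappa-O(\log\log\kappa).\qquad∎$$

**Theorem 4.** Take $p(\tau)=\sin a\tau$ with $a\ge2$, so that $p_1=a$ and $S=\sinh a$. Use the two-sided witness with $\delta=1/S$. Let $N_0$ and $N_1$ be Euclidean, let the targets be zero, and put
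$$N_2(x)=\max\Big\{|x|,\ S\max_v|\langle x,g_v\rangle|\Big\}.$$
Then $N_2(f_\theta)\le2$ and $N_2(x)\le2S|x|$. The policy of property 2 thus has $\mathbb EN_2(x_2)^2\le16$. Its earlier stages cost $\|x_2\|^2\le9$. Hence $0<J^*(1)\le25$.

By property 3, an affine policy of cost $J$ satisfies
$$\sqrt J\ge S\,\mathbb E\langle x_2,g_\theta\rangle\ge a-1-\sqrt J.$$
So $J^{\rm lay}(1)\ge(a-1)^2/4$. The dimension is $O(e^{13a})$. Choose $a$ to be a small multiple of $\log d$, and pad the state with unused coordinates. ∎

The same family justifies the remark before Theorem 4. Take $a=2$ and use the cost of Lemma 4 at $\sigma=1$. An affine policy of cost at most $\kappa$ has $\|x_2\|\le\sqrt{2\kappa}$. Property 3 then shows that, as $\delta\to0$, the cost ratio is at least $(\kappa-1)/(2\sinh^22)-o(1)$.

**Theorem 5.** For large $n$, a random choice gives $m=n^2$ unit vectors $v_i\in\mathbb R^n$ with $|\langle v_i,v_j\rangle|\le\delta$ for $i\ne j$. Let $\theta=(i,s)$ be uniform on $\{1,\dots,m\}\times\{\pm1\}$, and set
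$$w=\frac{sv_i}{\sqrt2},\qquad f_\theta=\frac{s(v_i,e_i)}{\sqrt2},\qquad g_\theta=\frac{s(v_i,-e_i)}{\sqrt2},$$
where $e_i$ is the $i$th standard basis vector of $\mathbb R^m$. Property 1 holds in two-sided form with $b=0$. The noise determines $\theta$, so property 2 holds with no error.

Let $y=y_0+Yw$ be affine, and let $M$ be the $m\times m$ matrix with columns $Yv_i/\sqrt2$. It has rank at most $n$ and Frobenius norm at most $\sqrt m\,\|y\|$. Hence
$$|\mathbb E[sy_i]|=\frac{|\operatorname{tr}M|}{m}\le\sqrt{n/m}\,\|y\|.$$
Since $\langle x_2,g_\theta\rangle=\sigma/2-sy_i/\sqrt2$, property 3 holds with $c=\frac12$ once $n\ge\delta^{-2}$. Lemma 4 gives $K\ge\sqrt{(\kappa-1)/8}$. ∎
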